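# The Exact Bias of Sparse Sketches in Distributed Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the solutions of independently sketched regression problems removes their variance and leaves their bias. We determine the bias of sketches with i.i.d. columns. For an $m$-row subspace embedding with symmetric, isotropic unit columns, the worst-case bias in dimension $d$ is, up to absolute constants,
$$\frac1m+d\,\mathbb E\langle \xi,\xi'\rangle^4,$$
where $\xi,\xi'$ are two of its columns. The same formula gives the bias of the sketched inverse Hessian. For the sparse Johnson–Lindenstrauss transform with $s$ nonzeros per column, the bias is of order $1/m+d/(ms^2)$, whereas the known bound was $\tilde O(d/m)$. Sketches with $O(d)$ rows therefore reach relative error $O(s^{-4}+d^{-2})$ by plain averaging. We prove that no sparse oblivious embedding, however its columns are correlated, improves on the rate $s^{-4}$.

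## 1 Introduction

We study how far the accuracy of sketched least squares can be improved by adding workers. In the scheme of Bartan and Pilanci [1], each of $q$ workers compresses an $n\times d$ regression problem to $m$ rows and solves it, and a master averages the solutions. With Gaussian sketches the expected relative error is exactly $d/(q(m-d-1))$. Workers that hold only $O(d)$ rows can thus reach any accuracy together.

Gaussian sketches are too expensive at the scale where this scheme is useful. The most accurate large experiments in [1] use the sparse Johnson–Lindenstrauss transform (SJLT), alone or in a hybrid with uniform sampling. Neither sketch is analyzed there. Both are biased, and the squared bias is an error floor that no number of workers can lower. When $m=O(d)$, the existing bound on this floor for the SJLT is no better than the error of one worker.

We determine the floor up to constant factors for a general class of sketches. It depends on the sketch only through the variance of a column's squared length and the fourth moment of the inner product of two columns. We also show that it shrinks with the largest leverage score of the data, which gives a guarantee for the hybrid sketch.

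### 1.1 Related Work and Main Contributions

We measure bias as a norm, so the error floor is its square. The bounds of [1, 2] for randomized Hadamard and leverage score sketches are $\tilde O((d/m)^{3/4})$. The argument of Wang, Gittens and Mahoney [3] gives $\tilde O(d/m)$ for the standard subspace embeddings. To our knowledge, this was the best bound for the SJLT.

Sharper results have relied on independent rows.

- Dereziński, Liao, Dobriban and Mahoney [4] bound the bias of the sketched inverse by $O(\sqrt d/m)$ for sub-Gaussian sketches and for LESS embeddings. The latter are built from the leverage scores of the data.
- Garg, Tan and Dereziński [5] obtain regression bias $\tilde O(\frac{\sqrt d}{m}\sqrt{1+d/k})$ for LESS embeddings with $k$ nonzeros per row.
- Niu, Garg, Dereziński and Liao [6] obtain $\tilde O((d/m)^{3/2}+\sqrt d/m)$ for the randomized Hadamard sketch.

Exactly unbiased methods include data-dependent volume sampling [7] and dense rotation-invariant sketches [1, 8].

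Our main contributions are the following.

1. We find the exact order of the regression bias and of the inversion bias for sketches with i.i.d. columns, without logarithmic factors (Theorem 2).
2. We prove a bound for each data matrix that is proportional to its largest leverage score (Theorem 1).
3. We prove a lower bound for all sparse oblivious embeddings, which the SJLT attains when $m=O(d)$ (Theorem 4).

| Sketch | Earlier bias bound | Exact order | Number of useful workers |
|---|---|---|---|
| SJLT, $s$ nonzeros per column | $\tilde O(d/m)$ | $1/m+d/(ms^2)$ | $\min\{md,\ ms^4/d\}$ |
| Dense random signs | $\tilde O(\sqrt d/m)$ | $1/m$ | $md$ |
| Hashed Hadamard (Section 4.3) | — | $1/m$ | $md$ |

Our upper bound uses the leave-one-out method of random matrix theory [9], as [4–6] do. We remove a column instead of a row, and compare all $n$ reduced problems through one additional column. For dense matrices with independent entries, corrections of order $1/m$ to expected resolvents are known asymptotically [10]. Our lower bound uses random coordinate subspaces, following Nelson and Nguyễn [11].

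## 2 Preliminaries

Let $f(x)=\|Ax-b\|^2$, where $A\in\mathbb R^{n\times d}$ has full column rank. Let $x^*$ be the minimizer, and assume $f(x^*)>0$. The matrix $U$ is an orthonormal basis of $\operatorname{range}(A)$, with rows $u_j^T$. The leverage scores $\ell_j=\|u_j\|^2$ sum to $d$, and we put $\mu=\max_j\ell_j\le1$.

Norms are Euclidean or spectral. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants, and $\tilde O$ also hides logarithms.

> **Algorithm 1: Distributed sketching [1].**
> Worker $k=1,\dots,q$ draws an independent copy $S_k$ of a random matrix $S\in\mathbb R^{m\times n}$ and computes $\hat x_k=\arg\min_x\|S_k(Ax-b)\|^2$.
> The master returns $\bar x=\frac1q\sum_k\hat x_k$.

We say that $S$ *embeds* a subspace if $\big|\|Sv\|^2-\|v\|^2\big|\le\frac12\|v\|^2$ on it. We call $S$ a *$(d,\delta)$-embedding* if it embeds each fixed subspace of dimension at most $d+1$ with probability at least $1-\delta$.

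A discrete sketch can be singular, so as in [4–6] we condition on an event of high probability. Let $\mathcal E$ be the event that $S$ embeds $\operatorname{range}[A,b]$, and let $\lambda=(d+1)/m$. The regression bias and the inversion bias are
$$\operatorname{bias}(A,b)=\frac{\|\mathbb E[A(\hat x-x^*)\mid\mathcal E]\|}{\sqrt{f(x^*)}},\qquad
\operatorname{inv}(A,b)=\big\|(1-\lambda)\,\mathbb E[(U^TS^TSU)^{-1}\mid\mathcal E]-I\big\|.$$
The factor $1-\lambda$ is the exact correction for Gaussian sketches. We write $\beta$ and $\beta_{\rm inv}$ for the suprema over all problems with $n$ rows and at most $d$ columns, each with its own $\lambda$.

All proofs are in the appendix.

## 3 Sketches with Independent Columns

**Assumption 1.** The columns $\xi_1,\dots,\xi_n$ of $S$ are i.i.d. and symmetric, with $\mathbb E\,\xi_j\xi_j^T=I/m$ and $\|\xi_j\|^2\le2$. Moreover, $n>d$, $m\ge C_0d$ for a sufficiently large absolute constant $C_0$, and $S$ is a $(d,\delta)$-embedding with $\delta=(mn)^{-2}$.

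The entries within a column may be dependent. The two parameters that matter are
$$\sigma^2=\operatorname{Var}\|\xi_1\|^2,\qquad \Theta=\mathbb E\langle\xi_1,\xi_2\rangle^4 .$$
The second is known as the fourth frame potential of the column distribution [12]. We first show that these parameters control the distance from a new column to the sketched data.

**Lemma 1.** *Under Assumption 1, let $\xi_0$ be an additional independent column. Then*
$$\mathbb E\Big(\operatorname{dist}^2\big(\xi_0,\operatorname{range}(SA)\big)-(1-\lambda)\Big)^2\lesssim\frac1m+\sigma^2+\Theta\sum_j\ell_j^2 .$$

The bias turns out to be bounded by this mean square, rather than by its square root.

**Theorem 1 (Bias for a given data matrix).** *Under Assumption 1,*
$$\Big\|\mathbb E\big[(SU)^+S-(1-\lambda)(U^TS^TSU)^{-1}U^T\ \big|\ \mathcal E\big]\Big\|\lesssim\mu\Big(\frac1m+\sigma^2+\Theta\sum_j\ell_j^2\Big).\tag{1}$$
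*The same bound holds for $\operatorname{bias}(A,b)$ and $\operatorname{inv}(A,b)$.*

In the worst case, this bound is sharp for every column distribution.

**Theorem 2 (Exact order of the bias).** *Under Assumption 1,*
$$\beta+\frac1m\ \asymp\ \beta_{\rm inv}+\frac1m\ \asymp\ \frac1m+\sigma^2+d\,\Theta .$$
*If the columns have unit length, then $\beta\asymp\beta_{\rm inv}\asymp\frac1m+d\,\Theta$.*

This gives the counterpart of the Gaussian error formula of [1].

**Theorem 3 (Error of the average).** *Suppose that Assumption 1 holds with unit columns. Condition on $\mathcal E$ for all $q$ workers, an event of probability at least $1-q\delta$. Then Algorithm 1 satisfies*
$$\sup_{A,b}\ \frac{\mathbb E f(\bar x)-f(x^*)}{f(x^*)}\ \asymp\ \frac{d}{mq}+\Big(\frac1m+d\,\Theta\Big)^2,$$
*where the supremum is over problems with $n$ rows and at most $d$ columns.*

The error therefore follows the Gaussian rate until $q$ is of order $d/(m\beta^2)$, and then stops improving. This is the number of useful workers in the table.

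## 4 Specific Sketching Matrices

### 4.1 Sparse Johnson–Lindenstrauss Transform

We use the block construction [13, 14]. The rows are split into $s$ blocks of size $m/s$. In each block, each column has one entry $\pm1/\sqrt s$, with independent uniform position and sign. The case $s=m$ is the dense random sign matrix.

Put $L=\log(mn)$. For a large enough absolute constant $C$, this matrix is a $(d,(mn)^{-2})$-embedding in each of the following cases:

- $m\ge CdL$ and $s\ge CL$ [15];
- $m\ge Cd$ and $s\ge CL^4$ [16].

The inner product of two columns is a sum of $s$ independent symmetric terms. Each has size $1/s$ with probability $s/m$ and is zero otherwise. Hence
$$\Theta=\frac1{ms^2}+\frac{3(1-1/s)}{m^2}.$$

**Corollary 1.** *In either case above, the SJLT has $\beta\asymp\beta_{\rm inv}\asymp\frac1m+\frac d{ms^2}$.*

The next result does not assume independence, isotropy or normalized columns.

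**Theorem 4 (Lower bound for sparse sketches).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$ and $n\ge d^4$, and let $S$ be any $(d,d^{-2})$-embedding with at most $s$ nonzeros per column. Then*
$$\beta\ge c\,\frac d{ms^2}-\frac Cd .$$

Take $m$ to be a large constant multiple of $d$, with $n\ge d^4$. For suitable constants and $C'/d^2\le\epsilon\le c'/L^{16}$, sparsity of order $\epsilon^{-1/4}$ is then necessary and sufficient for Algorithm 1 to reach relative error $\epsilon$ with enough workers. Each worker makes one pass over the data and stores a sketch of $O(d^2)$ numbers. The bound of [3] requires about $d/\sqrt\epsilon$ rows for the same accuracy.

### 4.2 Independent Sparse Entries

Suppose instead that each entry is independently $\pm1/\sqrt s$ with probability $s/m$ and zero otherwise. Let $m\ge Cd$ and $CL^4\le s\le cm$. This matrix is also an embedding, with distortion as small a constant as we wish [16].

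A column has squared length above $3/2$ with probability at most $(mn)^{-10}$. Excluding this event preserves symmetry, and preserves isotropy after a negligible rescaling. Since $\sigma^2\asymp1/s$ and $\Theta\lesssim1/(ms^2)+1/m^2$, Theorem 2 gives $\beta\asymp1/s$. Fixing the number of nonzeros in each column thus lowers the bias from $1/s$ to $1/m+d/(ms^2)$ at the same cost.

### 4.3 Hashed Hadamard Sketch

Theorem 4 restricts sparsity, and a fast transform can avoid it. Let $N$ be the smallest power of two with $N\ge md$. Let $H_P$ consist of a set $P$ of $m/s$ rows of the $N\times N$ Walsh–Hadamard matrix, with entries $\pm1$. Form each column of $S$ by stacking $s$ independent, uniformly chosen and randomly signed columns of $H_P/\sqrt m$. Applying $S$ amounts to $s$ CountSketches, each followed by a fast Hadamard transform.

**Corollary 2.** *Let $m\ge CdL^2$ and let $s$ be a large constant multiple of $L^3$ that divides $m$. For at least half of the sets $P$, this sketch has $\beta\asymp\beta_{\rm inv}\asymp1/m$. The product $SA$ takes time $\tilde O(\operatorname{nnz}(A)+md^2)$.*

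### 4.4 Hybrid Sketch

The hybrid sketch of [1] samples $m'$ rows uniformly, here with replacement, and then reduces them to $m$ rows. Let $\vartheta=n\mu/m'$, which equals $d/m'$ when the leverage scores are equal.

**Corollary 3.** *Let $\vartheta\le c/\log(2d)$, and let the second stage satisfy Assumption 1 with unit columns. Condition on the first stage embedding $\operatorname{range}(A)$ and the second embedding the sampled problem, for every worker. Then*
$$\frac{\mathbb Ef(\bar x)-f(x^*)}{f(x^*)}\lesssim\frac1q\Big(\frac dm+\vartheta\Big)+\vartheta^2 .$$

The bound on the floor depends on the number of rows that a worker reads. It does not depend on the size of the problem that the worker solves.

## 5 Least-Norm Problems and Newton Steps

For an underdetermined system $Ax=b$, the right sketch of [1] returns $\hat x=S^TSA^T(AS^TSA^T)^{-1}b$. If $U$ is a basis of $\operatorname{range}(A^T)$, then
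$$\hat x-x^*=(I-UU^T)\big((SU)^+S\big)^TU^Tx^* .$$
Its bias relative to $\|x^*\|$ is therefore bounded by (1), applied to $A^T$.

The distributed iterative Hessian sketch [2] multiplies the error $e=U^TA(x-x^*)$ by the average of the matrices $I-(1-\lambda)(U^TS_k^TS_kU)^{-1}$. For unit columns, Theorem 2 and inequality (12) below show that one step multiplies $\|e\|^2$ by $O\big(d/(mq)+(1/m+d\Theta)^2\big)$ in conditional expectation.

## 6 Conclusion

For sketches with i.i.d. columns, two fourth moments determine how much can be gained by averaging. They give the exact error floor of the SJLT, and this floor is optimal among sparse oblivious embeddings with $O(d)$ rows in the range stated after Theorem 4. Our upper bounds require the embedding property and independent columns. They do not cover the usual randomized Hadamard sketch, or sparsity too low to give an embedding with high probability.

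## A Proofs

Let $\mathcal T=\mathbb E\,\xi^{\otimes4}$, so that $\Theta=\langle\mathcal T,\mathcal T\rangle$. For independent columns $\xi,\xi'$ and fixed matrices $B_1,\dots,B_4$,
$$\mathbb E\prod_{i=1}^4\xi^TB_i\xi'=\langle\mathcal T,(B_1\otimes B_2\otimes B_3\otimes B_4)\mathcal T\rangle .\tag{2}$$

### A.1 Removing One Column

Fix a unit vector $w\in\mathbb R^d$ and an additional independent column $\xi_0$. Let $Y=SU=\sum_j\xi_ju_j^T$ and $G=Y^TY$. For an index $j$, which we often suppress, put $u=u_j$ and
$$Y_j=Y-\xi_ju^T,\qquad G_j=Y_j^TY_j+uu^T,\qquad Q=G_j^{-1},\qquad B=I-Y_jQY_j^T .$$
These do not depend on $\xi_j$, and $0\preceq B\preceq I$. In Sections A.1 and A.2 we write $g=u^TQu$ and $c=w^TQu$. For a vector $\xi$, define
$$a(\xi)=u^TQY_j^T\xi,\qquad h(\xi)=w^TQY_j^T\xi,\qquad \tau(\xi)=1-\xi^TB\xi,\qquad t(\xi)=\tau(\xi)-\lambda .$$
The symbols $a,h,\tau,t$ denote the values at $\xi_0$, and $a_*,h_*,\tau_*,t_*$ the values at $\xi_j$. Also put
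$$\rho=\xi_0^TB\xi_j,\qquad\omega=\xi_0^T\xi_j,\qquad D=(1+a_*)^2-g\tau_* .$$
For the full sketch, define
$$Z=w^TG^{-1}u,\qquad X=w^TY^+\xi_j-Z,\qquad\tilde a=u^TY^+\xi_0,$$
$$\tilde h=w^TY^+\xi_0,\qquad\tilde\tau=1-\xi_0^T(I-YY^+)\xi_0,\qquad\tilde t=\tilde\tau-\lambda .$$
The last three quantities do not depend on $j$.

**Good events.** Let $\mathcal A=\{\|G-I\|\le\frac12\}$. Let $\mathcal A_j$ be the event that $\mathcal A$ holds for both signs of $\xi_j$, and let $\mathcal H_j=\{G_j\succeq I/4\}$.

With $y=Y_j^T\xi_j$, the Gram matrices for the two signs are $\bar G\pm F$, where
$$\bar G=Y_j^TY_j+\|\xi_j\|^2uu^T\preceq2G_j,\qquad F=yu^T+uy^T .$$
On $\mathcal A_j$ we have $\frac14I\preceq G_j\preceq\frac52I$, so $\mathcal A_j\subset\mathcal H_j$. Each of the two Gram matrices is at most three times the other, so $\pm F\preceq\bar G/2\preceq G_j$. Evaluating this at the vector $Qu$ gives $|a_*|\le\frac12$. The matrix $G-G_j$ has rank at most two, and the determinant lemma gives $D=\det G/\det G_j\ge\frac1{25}$. This holds for both signs.

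The events $\mathcal E,\mathcal A,\mathcal A_j,\mathcal H_j$ have probability at least $1-2\delta$ and are independent of $\xi_0$. The scalars defined from $Q$ and $B$ are $O(1)$ on $\mathcal H_j$, and those of the full sketch are $O(1)$ on $\mathcal A$. We use these events as follows.

- To change the sign of $\xi_j$ or divide by $D$, we restrict expectations to $\mathcal A_j$.
- To integrate over $\xi_j$, we restrict them to $\mathcal H_j$, which does not depend on $\xi_j$.
- To sum quantities of the full sketch over $j$, we restrict them to $\mathcal A$.

Each change of event costs $O(\delta)$ per index. The total is $O(n\delta)=O(\mu/m)$, because $\mu\ge1/n$. We omit these errors and the indicators from the notation.

**Lemma 2.** *On $\mathcal A_j$,*
$$DZ=(1+a_*)c-gh_*,\qquad DX=(1+a_*)h_*-\tau_*c,\tag{3}$$
$$\tilde h=h+Z\rho-Xa,\qquad D\tilde a=(1+a_*)a+g\rho,\tag{4}$$
$$D(\tilde t-t)=2(1+a_*)a\rho+g\rho^2+\tau_*a^2 .\tag{5}$$

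**Proof.** Put $\nu=\|\xi_j\|^2-1$. Then $G=G_j+yu^T+u(y+\nu u)^T$, $\tau_*=y^TQy-\nu$, and $X=w^TG^{-1}(y+\nu u)$. Direct multiplication gives
$$G\big[(1+a_*)Qu-gQy\big]=Du,\qquad G\big[(1+a_*)Qy-\tau_*Qu\big]=D(y+\nu u),$$
which proves (3).

The resolvent identity gives $G^{-1}w=Qw-ZQy-XQu$. Hence
$$YG^{-1}w=Y_jQw+ZB\xi_j-XY_jQu .$$
Its inner product with $\xi_0$ is the first identity in (4). These formulas are linear in $w$, and the choice $w=u$ gives the second identity.

Finally, $\xi_0^TYY^+\xi_0=(Y_j^T\xi_0)^TY^+\xi_0+\omega\tilde a$. Apply (3) and (4) with $w=Y_j^T\xi_0$, for which $c=a$ and $h_*=\omega-\rho$. The terms containing $\omega$ cancel, and (5) remains. ∎

**Moments.** Write $\mathbb E_0$ for integration over $\xi_0$. On $\mathcal H_j$ we have $g\le\min\{1,4\ell_j\}$. Isotropy and $Y_j^TY_j=G_j-uu^T$ give
$$\mathbb E_0a^2\le\frac gm,\qquad\mathbb E_0h^2\le\frac4m,\qquad\mathbb E_0[ah]=\frac{c(1-g)}m,\qquad\mathbb E_0t=-\frac{1+g}m .\tag{6}$$
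The same formulas hold for the starred quantities under integration over $\xi_j$. Integrating $\rho^2$ or $\omega^2$ over either one of $\xi_0,\xi_j$ gives at most $2/m$. By (2), $\mathbb E\rho^4\le\Theta$ and $\mathbb E\omega^4\le\Theta$.

On $\mathcal A$,
$$\sum_jZ_j^2\le4,\quad\sum_j\tilde a_j^2\le4,\quad\tilde a_j^2\le4\ell_j,\quad\mathbb E_0\tilde a_j^2\le\frac{2\ell_j}m,\quad\mathbb E_0\tilde h^2\le\frac2m .\tag{7}$$

Define
$$V_j=\frac1m+\mathbb E_0t^2,\qquad V=\frac1m+\mathbb E_0\tilde t^{\,2},\qquad v=\mathbb EV .$$
By (5), $|\tilde t-t|\lesssim|a|+|\rho|$. Therefore $V_j\lesssim V$ on $\mathcal A_j$.

Last, put $\kappa=1-\lambda g\in[\frac12,1]$ and $e=a_*^2-gt_*$. The values of $D$ for the two signs of $\xi_j$ satisfy
$$D_\pm=\kappa+e\pm2a_*,\qquad D_+D_-=\kappa^2+O(a_*^2+g|t_*|).\tag{8}$$

### A.2 Upper Bounds

**Proof of Lemma 1.** It suffices to bound $v$. We have
$$\mathbb E_0\tilde t=-\frac1m,\qquad\tilde\tau=\sum_j\omega_j\tilde a_j-(\|\xi_0\|^2-1).$$
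Since $\tilde t^{\,2}=\tilde t\tilde\tau-\lambda\tilde t$, it follows that
$$v\le\frac2m+\sigma\sqrt v+\sum_j\mathbb E[t\,\omega\,\tilde a]+\sum_j\mathbb E[(\tilde t-t)\,\omega\,\tilde a].\tag{9}$$
Changing the sign of $\xi_j$ negates $\omega,\rho,a_*$ and fixes $a,t,\tau_*$.

In the first sum, only the odd part of $\tilde a$ contributes. By (4) and (8), that part is
$$\frac{g\rho}\kappa+O\big(|aa_*|+g|\rho|a_*^2+g^2|\rho t_*|\big).$$
Integrating $\omega\rho$ over $\xi_j$ gives $(1-\lambda-t)/m$. By (6), the leading term therefore contributes $O(\ell_jv/m)$. The remainder, multiplied by $|t\omega|$, is at most a constant times
$$t^2a_*^2+\omega^2a^2+\ell_j\big(t^2\omega^2+\rho^2a_*^2+\rho^2t_*^2\big).$$
In each product, one of the columns $\xi_0,\xi_j$ occurs in only one factor. Integrating over that column first shows that the expectation of this expression is $O(\ell_jv/m)$.

For the second sum, (4) and (5) give
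$$(\tilde t-t)\,\tilde a=a^3\,\frac{\tau_*(1+a_*)}{D^2}+O\big(a^2|\rho|+g|a|\rho^2+g^2|\rho|^3\big).$$
The odd part of the first term is $O(|a^3a_*|)$. Thus
$$\big|\mathbb E[(\tilde t-t)\,\omega\,\tilde a]\big|\lesssim\mathbb E\big[a^2(\omega^2+\rho^2+a_*^2)+\ell_j^2(\rho^4+\omega^4)\big]\lesssim\frac{\ell_j}{m^2}+\ell_j^2\Theta .$$

Since $\sum_j\ell_j=d$, inequality (9) becomes
$$v\le\sigma\sqrt v+C\Big(\frac1m+\frac dm\,v+\Theta\sum_j\ell_j^2\Big).$$
Use $\sigma\sqrt v\le v/4+\sigma^2$ and $m\ge C_0d$ to absorb the terms in $v$. This gives $v\lesssim1/m+\sigma^2+\Theta\sum_j\ell_j^2$. ∎

**Proof of Theorem 1.** Test the matrix in (1) against $w$ and a unit vector $r\in\mathbb R^n$. We must bound $\sum_jr_j\,\mathbb E[X_j+\lambda Z_j]$. By (3),
$$X+\lambda Z=\frac{(\kappa+a_*)h_*+(\lambda a_*-t_*)c}{D}.$$
By (8), its average over the two signs of $\xi_j$ is
$$\frac{a_*h_*(e-\kappa)-c\,[t_*(\kappa+e)+2\lambda a_*^2]}{D_+D_-}
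=-\frac{a_*h_*+ct_*}\kappa+O\Big(|c|(a_*^2+gt_*^2)+|a_*h_*|(a_*^2+g|t_*|)\Big).$$
By (6), the leading term has conditional mean $2gc/(\kappa m)$. In the remainder we may replace $\xi_j$ by $\xi_0$, which has the same conditional law. Hence
$$\big|\mathbb E[X+\lambda Z]\big|\lesssim\mu\,\mathbb E\big[|c|V_j\big]+\mathbb E\big[|ah|(a^2+g|t|)\big].\tag{10}$$
The column $\xi_0$ is now common to all indices, which lets us use (7) inside the expectation.

*First term of (10).* By (3), $|c|\lesssim|Z|+g|h_*|$. The variable $V_j$ does not depend on $\xi_j$, and $V_j\lesssim V$. So
$$\sum_j|r_j|\,\mathbb E\big[|c|V_j\big]\lesssim\mathbb E\Big[V\sum_j|r_jZ_j|\Big]+\frac v{\sqrt m}\sum_j|r_j|\ell_j\lesssim v .$$

*Second term of (10).* Put $p=|\tilde a|+g|\rho|$. By (4) and (5), $|a|\lesssim p$ and $g|\tilde t-t|\lesssim p^2$. Therefore
$$|a|(a^2+g|t|)\lesssim|\tilde a|^3+g^3|\rho|^3+g^2|\rho t|+g|\tilde a\tilde t| .$$
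Indices with $\ell_j=0$ contribute nothing. For the others, $g\lesssim\ell_j\le\mu$ and $|\tilde a|\lesssim\mu/\sqrt{\ell_j}$. Applying $2xy\le x^2+y^2$ to each term gives
$$\frac{|r_j|}\mu\,|ah|(a^2+g|t|)\lesssim r_j^2h^2+\frac{r_j^2\tilde a^2}{\ell_j}+\ell_j^2\rho^4+\ell_j^2\rho^2t^2+\tilde a^2\tilde t^{\,2}+\tilde a^2h^2 .\tag{11}$$
Sum over $j$ and take expectations. By (6) and (7), the first five terms contribute, up to constants,
$$\frac1m,\qquad\frac1m,\qquad\Theta\sum_j\ell_j^2,\qquad\frac{dv}m,\qquad v .$$

For the last term, (3) gives $|X|\lesssim|Z|+|h_*|$. By (4), $\mathbb E_0(h-\tilde h)^2\lesssim(Z^2+h_*^2)/m$. Consequently
$$\sum_j\mathbb E[\tilde a^2h^2]\lesssim\mathbb E\Big[\tilde h^2\sum_j\tilde a_j^2\Big]+\frac1m\sum_j\ell_j\,\mathbb E[Z^2+h_*^2]\lesssim\frac1m .$$

Together with the bound on $v$, this proves (1). Multiplying the matrix in (1) by the normalized residual, which is orthogonal to $U$, gives the regression bias. Multiplying it by $U$ gives the inversion bias. ∎

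### A.3 Lower Bounds

The next two lemmas do not assume isotropy. Let $\xi_1,\dots,\xi_{k+2}$ be i.i.d. and symmetric, with $\|\xi_i\|^2\le2$ and covariance $\Gamma\preceq\gamma I$, where $k\gamma\le\frac14$. Let $\mathcal F$ be the event that their Gram matrix is within $\frac12$ of the identity, and suppose that $\mathbb P(\mathcal F^c)\le\delta\le\frac18$.

Let $R$ be the $2\times2$ Gram matrix of $\xi_1,\xi_2$ after projection onto the orthogonal complement of $\xi_3,\dots,\xi_{k+2}$.

**Lemma 3.** $\mathbb E(R_{11}-R_{22})^2\ge k\Theta/256-k\gamma^2/2$.

**Proof.** For $i\ge3$, let $B_i$ project onto the orthogonal complement of $\{\xi_l:l\ge3,\ l\ne i\}$. Let $n_i$ be the unit vector along $B_i\xi_i$, or zero if that vector vanishes. Then
$$R_{22}-R_{11}=\big(\xi_2^TB_i\xi_2-\xi_1^TB_i\xi_1\big)+\langle\xi_1,n_i\rangle^2-\langle\xi_2,n_i\rangle^2 .$$
Put $M=\langle\xi_1,\xi_i\rangle$, $M'=\xi_1^TB_i\xi_i$ and $W_i=M^2-\xi_1^T\Gamma\xi_1$. Integrating $W_i$ over $\xi_i$ gives zero, so $W_i$ is orthogonal to the bracket.

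Both $\mathbb E[\langle\xi_1,n_i\rangle^2\xi_1^T\Gamma\xi_1]$ and $\mathbb E[\langle\xi_2,n_i\rangle^2M^2]$ are at most $2\gamma^2$. Since $\langle\xi_1,n_i\rangle^2\ge M'^2/2$,
$$\mathbb E[(R_{22}-R_{11})W_i]\ge\tfrac12\mathbb E[M'^2M^2]-4\gamma^2 .$$

On $\mathcal F$ we have $I-B_i\preceq2\sum_{l\ge3}\xi_l\xi_l^T$. Hence $\mathbb EB_i\succeq(1-2k\gamma-\delta)I\succeq\frac38I$, and (2) gives $\mathbb E[M'M^3]\ge\frac38\Theta$. Using $M'^2M^2\ge M'M^3-M^4/4$, we obtain
$$\mathbb E[(R_{22}-R_{11})W_i]\ge\Theta/16-4\gamma^2 .$$
The $W_i$ are orthogonal, and $\mathbb EW_i^2\le\Theta$. The claim follows from $x^2\ge2xy-y^2$ with $x=R_{22}-R_{11}$ and $y=\frac1{16}\sum_iW_i$. ∎

Consider the problems
$$A_\theta=[\cos\theta\,e_1+\sin\theta\,e_2,\ e_3,\dots,e_{k+2}],\qquad b_\theta=-\sin\theta\,e_1+\cos\theta\,e_2 .$$
They have $x^*=0$, $f(x^*)=1$ and $\mathcal E=\mathcal F$. Let $\psi(\theta)$ be the first coordinate of the sketched solution, and put
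$$J=\int_0^{\pi/4}\mathbb E[\psi(\theta)\mathbf 1_{\mathcal F}]\,d\theta .$$
One of these problems has bias at least $|J|$.

**Lemma 4.** *We have $J\ge c\,\mathbb E(R_{11}-R_{22})^2-C(\gamma+\delta)$. If $k=0$ and the columns have unit length, then $J\le-\frac14\mathbb E[R_{12}^2\mathbf 1_{\mathcal F}]$.*

**Proof.** Let $z_\theta=(\cos\theta,\sin\theta)^T$. Eliminating the last $k$ variables gives
$$\psi(\theta)=\frac{z_\theta^TR\,\dot z_\theta}{z_\theta^TRz_\theta}=\frac12\frac{d}{d\theta}\log(z_\theta^TRz_\theta).$$
Integrate, then average over the sign of $\xi_2$ and the exchange of $\xi_1$ and $\xi_2$. Both operations preserve $\mathcal F$. The result is
$$J=\frac14\,\mathbb E\left[\mathbf 1_{\mathcal F}\left\{\log\Big(1+\frac{(R_{11}-R_{22})^2}{4R_{11}R_{22}}\Big)+\log\Big(1-\frac{4R_{12}^2}{(R_{11}+R_{22})^2}\Big)\right\}\right].$$
On $\mathcal F$, the Schur complement $R$ lies between $\frac12I$ and $\frac32I$. So the first logarithm is at least $c(R_{11}-R_{22})^2$, and the second is at least $-CR_{12}^2$. Since $R$ is always bounded and $\mathbb ER_{12}^2\le2\gamma$, the first claim follows. For the second claim, use $R_{11}=R_{22}=1$. ∎

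**Proof of Theorem 2.** The upper bounds follow from Theorem 1. For the lower bounds, take $\gamma=1/m$. With $k=0$ we have $\mathbb E(R_{11}-R_{22})^2=2\sigma^2$. With $k=d-1$ we apply Lemma 3. Since $\Theta\le4/m$, Lemma 4 gives
$$\beta\ge c(\sigma^2+d\Theta)-C/m .$$

For the inversion bias, take $\theta=0$, so that $(G^{-1})_{11}=1/R_{11}$. Put $\eta=1-k/m$. Then $\mathbb ER_{11}=\eta+O(\delta)$, and
$$\frac1{R_{11}}=\frac1\eta-\frac{R_{11}-\eta}{\eta^2}+\frac{(R_{11}-\eta)^2}{\eta^2R_{11}},\qquad\mathbb E(R_{11}-\eta)^2\ge\frac14\mathbb E(R_{11}-R_{22})^2 .$$
The correction factor for this problem is $\eta-2/m$. The same two choices of $k$ therefore give $\beta_{\rm inv}\ge c(\sigma^2+d\Theta)-C/m$.

For unit columns, take $k=0$. Lemma 4 gives $\beta\ge(1/m-\delta)/4$. At $\theta=0$ we have $G=1$, so $\beta_{\rm inv}\ge2/m$. Both biases are thus at least of order $1/m$, which proves the last statement. ∎

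**Proof of Theorem 4.** The embedding property implies $m\ge d$, so we may assume that $d$ exceeds a large constant. Choose $d$ independent uniform column indices and signs. Conditionally on $S$, the signed columns are i.i.d. and symmetric. Replace any column of squared length above $2$ by zero. This changes neither $\mathcal F$ nor any quantity on $\mathcal F$.

Let $\delta_S$ be the conditional probability that the Gram matrix of the $d$ columns is not within $\frac12$ of the identity. Then $\mathbb E\delta_S\le d^{-2}+d^2/n\le2d^{-2}$. Hence $\delta_S\le1/(8d)$, except with probability at most $16/d$.

For such an $S$, we have $d\,\Gamma\preceq(\frac32+2d\delta_S)I\preceq2I$. We may therefore take $\gamma=2/d$ and $k=\lfloor d/8\rfloor$. Keeping only the diagonal entries of $\mathcal T$ and using sparsity,
$$\Theta\ge\sum_{i=1}^m\big(\mathbb E\,\xi(i)^4\big)^2\ge\frac{(\mathbb E\|\xi\|_4^4)^2}m\ge\frac{(\mathbb E\|\xi\|^4)^2}{ms^2}\gtrsim\frac1{ms^2}.$$
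The last step holds because $\|\xi\|^2\ge\frac12$ with probability at least $\frac78$.

Lemmas 3 and 4 give $J\ge cd/(ms^2)-C/d$ for these $S$. For all other $S$, the formula for $J$ shows that $|J|=O(1)$. So the same bound, with different constants, holds after averaging over $S$.

If two of the first $k+2$ indices coincide, then $\mathcal F$ fails and the contribution is zero. Whenever the bound is positive, some fixed choice of distinct indices, signs and $\theta$ therefore has at least the stated bias. ∎

### A.4 Averaging and the Remaining Sketches

**Proof of Theorem 3.** Normalize $f(x^*)=1$. The conditioned sketches are still i.i.d., so the decomposition in [1] applies:
$$\mathbb Ef(\bar x)-f(x^*)=\frac1q\mathbb E\|A(\hat x-x^*)\|^2+\Big(1-\frac1q\Big)\operatorname{bias}(A,b)^2 .$$
The products $\langle\xi_i,\xi_j\rangle$ with $i<j$ are uncorrelated and have variance $1/m$. For every unit vector $r$,
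$$\mathbb E\|U^T(S^TS-I)r\|^2=\frac1m\sum_{i<j}\|u_ir_j+u_jr_i\|^2\le\frac{2d}m .\tag{12}$$
Take $r$ to be the residual. Since $\|G^{-1}\|\le2$ on $\mathcal E$, one worker has mean squared error $O(d/m)$.

This order is attained by $A=[e_1,\dots,e_d]$ and $b=e_{d+1}$. There the squared error on $\mathcal E$ is at least $\frac23\|YY^+\xi_{d+1}\|^2$, and $\|YY^+\xi_{d+1}\|^2$ has mean $d/m+O(\delta)$. Finally, the error of the average is at least the squared bias by Jensen's inequality. Theorem 2 completes the proof. ∎

**Proof of Corollary 2.** The columns are symmetric, isotropic and of unit length. Identify the Hadamard rows with $\mathbb F_2^{\log_2N}$, and let $K$ count the ordered quadruples in $P$ with sum zero. The inner product of two independent blocks has fourth moment $K/m^4$. Hence $\Theta\le3/m^2+sK/m^4$.

For a uniformly random $P$, we have $\mathbb EK\le3(m/s)^2+(m/s)^4/(N-3)$. By Markov's inequality, $d\Theta\lesssim1/m$ for at least half of the sets $P$.

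It remains to check the embedding property. Let $U$ have at most $d+1$ orthonormal columns, and let $Y^{(i)}=\sum_j\xi_j^{(i)}u_j^T$ be block $i$ of $SU$. The matrix Chernoff and Rademacher series inequalities [17] give, with probability at least $1-(mn)^{-10}$,
$$\Big\|\sum_j\ell_j\xi_j^{(i)}\xi_j^{(i)T}\Big\|\lesssim\frac dm+\frac Ls,\qquad\|Y^{(i)}\|^2\lesssim L\Big(\frac dm+\frac Ls\Big).$$
The last bound is at most $c/L$, where $c$ can be made as small as we wish. Truncate the independent matrices $Y^{(i)T}Y^{(i)}$ at this level. Their means sum to $I$ up to a negligible error, since $\|Y^{(i)}\|^2\le n$ always. A second application of the matrix Chernoff inequality verifies Assumption 1, and Theorem 2 applies. The running time is $O(s\operatorname{nnz}(A)+sNd\log N)$. ∎

**Proof of Corollary 3.** Let $S'$ be the scaled sampling matrix, let $x'$ solve the sampled problem, and normalize the residual $r$ to unit length. Put $\Delta=U^TS'^TS'U-I$ and $z=U^TS'^TS'r$. Independence of the samples gives
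$$\mathbb Ez=0,\qquad\mathbb E\|z\|^2\le\vartheta,\qquad\mathbb E\|\Delta w\|^2\le\vartheta\quad\text{for unit }w .$$
By the matrix Chernoff inequality, the conditioning event of one worker fails with probability at most $2de^{-c/\vartheta}+(mm')^{-2}\lesssim\vartheta$. The conditional mean of $z$ is therefore $O(\vartheta)$.

We have
$$U^TA(x'-x^*)=z-\Delta(I+\Delta)^{-1}z .$$
By the Cauchy–Schwarz inequality, the first stage has bias $O(\vartheta)$. Its mean squared error is also $O(\vartheta)$.

The sampled problem has leverage scores at most $2\vartheta$ and residual norm at most $\|S'r\|$, where $\mathbb E\|S'r\|^2=1$. Apply Theorem 1 and (12) conditionally on $S'$, and note that $d\Theta\le d/m\le1$. The second stage adds bias $O(\vartheta)$ and mean squared error $O(d/m)$. The decomposition in the proof of Theorem 3 gives the result. ∎
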